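# Counterfactual Sensitivity and Sample Size in Binary Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen and Connault (2023) bound a counterfactual over a divergence neighborhood of a parametric distribution of latent variables. They estimate the bounds at the root-$n$ rate when the number of moments is fixed. We show how far this guarantee extends as the number of moments grows. We study a threshold-crossing binary choice model with $n$ observations divided equally among $S$ roughly evenly spaced covariate values. The true distribution has bounded density relative to the parametric one and lies strictly inside the neighborhood. The counterfactual has bounded variation in the latent variable, and its bound grows with the neighborhood size at a rate bounded above and away from zero. Under these conditions we derive the minimax risk, up to constants, for all large $S$ and all $n$. Uniformly consistent estimation is possible if and only if $n\gg S^{5/2}$ for $\chi^2$ neighborhoods, and if and only if $n\ge S^{3-o(1)}$ for Kullback–Leibler neighborhoods. For the nonparametric bounds, $n\gg S\log S$ suffices. We also give correctly specified logit and probit examples in which bootstrap coverage tends to zero when $n\asymp S^a$ with $3<a<5$, and a mixed logit example that requires exponentially many observations.

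## 1 Introduction

Counterfactuals from discrete choice models usually rest on a parametric distribution $F_*$ for the unobservables. Christensen and Connault (2023), henceforth CC, assess this dependence by maximizing and minimizing the counterfactual over all distributions that fit the data and lie within $\phi$-divergence $\delta$ of $F_*$. Their method requires discrete covariates, and each covariate value contributes moment conditions. Their large-sample theory holds the number of these conditions fixed. That number can be large: their dynamic application has 90 states. A researcher who must discretize a covariate therefore needs to know how fine a grid the data can support.

This paper answers the question for a binary choice model with a linear index and $S$ roughly evenly spaced, equally sampled covariate values. We let the true distribution range over a strictly smaller neighborhood of $F_*$, with bounded likelihood ratio. We consider counterfactuals of bounded variation whose upper bound has a slope in $\delta$ that is bounded above and away from zero. Our main result gives the minimax risk for estimating that bound, up to constants, for every divergence that CC use. It implies the following conditions as $S\to\infty$.

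| Neighborhood | Uniformly consistent estimation is possible |
|---|---|
| $\chi^2$ | if and only if $n/S^{5/2}\to\infty$ |
| $L^p$, integer $p\ge2$ | if and only if $n/S^{3-1/p}\to\infty$ |
| Kullback–Leibler (KL), hybrid, $L^p$ with non-integer $p$ | if and only if $\liminf\log n/\log S\ge3$ |
| None (nonparametric bound) | if $n/(S\log S)\to\infty$ |

CC observe that the neighborhood constraint regularizes the computation of nonparametric bounds. The table shows that it has the opposite effect on estimation. Part of the budget $\delta$ must be spent on fitting the choice probabilities, and only the remainder can move the counterfactual. The cost of fit depends on differences between adjacent probabilities. These differences are of order $1/S$ and are observed with errors of order $\sqrt{S/n}$. We show that the cost of fit accounts for all of the additional difficulty.

We add two examples. The first is an extrapolated choice probability in a logit or probit model, with $\delta$ below an explicit threshold. Even when $F_*$ is the true distribution, sampling noise consumes part of the budget and pulls the plug-in bound inward. The counterfactual then looks more robust than it is, and the coverage of CC's bootstrap tends to zero if $n\asymp S^a$ with $3<a<5$. The second is a mixed logit model in which ten covariate values already require more than $9\times10^{13}$ observations. Neither example contradicts CC's theorems, which hold $S$ fixed.

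**Related literature.** Gu and Russell (2023) and Chen (2025) extend CC's approach to Wasserstein neighborhoods and to latent-state dynamics. We know of no earlier minimax analysis of CC's bounds. The bias of the plug-in estimator resembles the many-moment bias of Newey and Smith (2004), but our lower bounds apply to all estimators.

Our methods come from the literature on nonlinear functionals. Bickel and Ritov (1988) treat quadratic functionals. Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011) pair polynomial approximation with moment-matching priors, and we use this idea throughout. Jiao et al. (2015), Wu and Yang (2016), and Han, Jiao, and Weissman (2016) apply it to the entropy and divergences of distributions on $S$ points. These are the closest results to ours. They assume direct draws from the distribution, in which case entropy can be estimated when $n\gg S/\log S$. Here the latent variable is never observed, and the target is the value of a constrained optimization problem.

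Our data are current status data on a grid. For such data, Tang, Banerjee, and Kosorok (2012) show that the limit law of the nonparametric maximum likelihood estimator changes at $S\asymp n^{1/3}$, and Polyanskiy and Wu (2019) study minimax estimation of linear functionals. Donoho (1988) shows that many functionals of a density admit only one-sided inference. Our lower bounds quantify a related phenomenon.

**Outline.** Section 2 describes the model and isolates the cost of fit. Section 3 gives the minimax rates. Section 4 studies plug-in estimation and the bootstrap, and Section 5 presents the mixed logit example. All proofs are in the appendix.

## 2 Framework

Section 2.1 defines the bounds, Section 2.2 states our assumptions, and Section 2.3 gives the decomposition on which the results rest.

### 2.1 Setup

We observe
$$Y_{si}=1\{U_{si}\le t_s(\theta)\},\qquad t_s(\theta)=\theta_1+\theta_2x_s,\qquad s=1,\dots,S,\quad i=1,\dots,N,$$
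where the $U_{si}$ are i.i.d. with distribution $F$. The sample size is $n=NS$. The choice probabilities are $P_s=F(t_s(\theta))$, and $\hat P$ denotes the vector of sample frequencies.

Let $D_\phi(F\|F_*)=\int\phi(\mathrm dF/\mathrm dF_*)\,\mathrm dF_*$ if $F\ll F_*$, and $+\infty$ otherwise. Throughout, $\phi$ is one of the following:

- $L^p$ divergence with $p>1$: $\phi(x)=\{x^p-1-p(x-1)\}/\{p(p-1)\}$. The case $p=2$ is $\chi^2$ divergence.
- KL divergence: $\phi(x)=x\log x-x+1$.
- CC's hybrid divergence: $\phi$ equals the KL function for $x\le e$, and equals $(x-e)^2/(2e)+x-e+1$ for $x>e$.

We set $p=1$ in the last two cases. For a counterfactual function $k$, CC's criterion and upper bound are
$$\overline K_\delta(\theta;P)=\sup\big\{\mathbb E^F[k(U,\theta)]:D_\phi(F\|F_*)\le\delta,\ F(t_s(\theta))=P_s\text{ for all }s\big\},$$
$$\overline\kappa_\delta(P)=\sup_{\theta\in\Theta}\overline K_\delta(\theta;P),$$
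with $\sup\emptyset=-\infty$. Lower bounds are handled by replacing $k$ with $-k$.

The thresholds divide the line into cells $I_s=(t_s,t_{s+1}]$, $s=0,\dots,S$, where $t_0=-\infty$ and $t_{S+1}=+\infty$. Let $q_s(\theta)=F_*(I_s)$ and $\pi_s=P_{s+1}-P_s$, where $P_0=0$ and $P_{S+1}=1$. Call $P$ *monotone* if every $\pi_s$ is nonnegative. By Jensen's inequality, the smallest divergence of a distribution that fits a monotone $P$ at $\theta$ is
$$\Delta(\theta;P)=\sum_{s=0}^Sq_s(\theta)\,\phi\big(\pi_s/q_s(\theta)\big).$$
We call $\Delta$ the *cost of fit*.

### 2.2 Assumptions

Fix $0<\delta_0<\delta$ and $M>1$. Let $\mathcal P_S$ be the set of vectors $P$ generated by some $\theta\in\Theta$ and some $F$ with
$$D_\phi(F\|F_*)\le\delta_0,\qquad \mathrm dF/\mathrm dF_*\le M.$$
The objects $F_*,\Theta,k,\phi,\delta,\delta_0,M$, and the constants below, do not vary with $S$ or $N$.

**Assumption D.**
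(i) $F_*$ has a positive, twice continuously differentiable density $f_*$ on $\mathbb R$.
(ii) $\Theta$ is a compact, possibly degenerate, rectangle in $\mathbb R\times(0,\infty)$.
(iii) $0\le x_1<\dots<x_S\le1$, and $S(x_{s+1}-x_s)$ is bounded above and away from zero.
(iv) $k$ is bounded, and $k(\cdot,\theta)$ has total variation at most $V$ for every $\theta$.

**Assumption R.** There are $a_0\in(0,\delta-\delta_0)$ and $0<\underline\eta\le\overline\eta<\infty$ such that, for all $S$, all $P\in\mathcal P_S$, and all $\delta-a_0\le\delta'\le\delta''\le\delta+a_0$,
$$\underline\eta\,(\delta''-\delta')\le\overline\kappa_{\delta''}(P)-\overline\kappa_{\delta'}(P)\le\overline\eta\,(\delta''-\delta').$$

Assumption R says that the bound responds to the neighborhood size without jumping. Some such condition is needed for a lower bound, since a constant $k$ requires no data. We verify it in a leading case.

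**Example 2.1 (Extrapolated choice probability).** Suppose that Assumption D(i)–(iii) holds and $f_*$ is log-concave, as in the logit and probit models. Fix $\tilde x>1$, let $\tilde t(\theta)=\theta_1+\theta_2\tilde x$, and take $k(u,\theta)=1\{u\le\tilde t(\theta)\}$. Suppose also that
$$\delta<\phi(0)\min_{\theta\in\Theta}\{1-F_*(\tilde t(\theta))\},\tag{1}$$
which keeps the upper bound below one. $\square$

**Proposition 2.1.** *Assumptions D and R hold in Example 2.1.*

### 2.3 Separating the Cost of Fit

For monotone $P$, define $\Psi(\theta,b;P)=\overline K_{\Delta(\theta;P)+b}(\theta;P)$ if $b\ge0$, and $-\infty$ otherwise. This is the largest counterfactual attainable when a budget $b$ remains after fitting $P$. Thus
$$\overline\kappa_\delta(P)=\sup_{\theta\in\Theta}\Psi(\theta,\delta-\Delta(\theta;P);P).$$
Let $\overline\kappa_\infty(P)$ denote the nonparametric bound, for which the divergence constraint is replaced by $F\ll F_*$.

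**Proposition 2.2.** *Suppose that Assumption D holds. Then for all $\theta\in\Theta$, $b\ge0$, and monotone $P,P'$,*
$$|\Psi(\theta,b;P)-\Psi(\theta,b;P')|\le V\|P-P'\|_\infty.$$
*The same inequality holds for $\overline\kappa_\infty$.*

The Lipschitz constant does not depend on $S$, and no constraint qualification is needed. As $\Psi$ is nondecreasing in $b$, we obtain, for monotone $P$ and $P'$,
$$\Delta(\cdot\,;P')\ge\Delta(\cdot\,;P)+a\ \text{ on }\Theta\quad\Longrightarrow\quad\overline\kappa_\delta(P')\le\overline\kappa_{\delta-a}(P)+V\|P-P'\|_\infty.\tag{2}$$

**Remark 2.1.** Let $\tilde P_s=\max_{j\le s}\hat P_j$. Then $\tilde P$ is monotone and $\|\tilde P-P\|_\infty\le\|\hat P-P\|_\infty$. By Proposition 2.2 and the sub-Gaussian maximal inequality,
$$\mathbb E_P|\overline\kappa_\infty(\tilde P)-\overline\kappa_\infty(P)|\le V\sqrt{S\log(2S)/(2n)}.$$

## 3 Minimax Rates

Section 3.1 states the main result. Section 3.2 describes an estimator that attains the rate.

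### 3.1 Main Result

The minimax risk is
$$\mathcal R_{n,S}=\inf_{\hat\kappa}\sup_{P\in\mathcal P_S}\mathbb E_P|\hat\kappa-\overline\kappa_\delta(P)|,$$
where the infimum is over all estimators. Define
$$\varepsilon=\frac S{\sqrt n},\qquad\tau=\sqrt{\frac{S^3}n},\qquad m_*=\frac{\log S}{\log\{1+(\tau^2\log S)^{1/4}\}}.$$
The quantity $\tau$ is the noise-to-signal ratio for the mass of one cell. The quantity $m_*$ is the order of the highest polynomial degree that can usefully be estimated. Let
$$r_{n,S}=\begin{cases}\varepsilon+(S^{3-1/p}/n)^{p/2}&\text{for }L^p\text{ with integer }p\ge2,\\ \varepsilon+m_*^{-2p}&\text{for }L^p\text{ with non-integer }p>1,\\ \varepsilon\log(e+1/\varepsilon)+m_*^{-2}&\text{for KL and hybrid divergence.}\end{cases}$$
We call the first case the *polynomial case*.

**Theorem 3.1.** *Suppose that Assumptions D and R hold. Then there are positive constants $c$, $C$, and $S_0$ such that for all $S\ge S_0$ and all $N\ge1$,*
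$$c\min\{1,r_{n,S}\}\le\mathcal R_{n,S}\le C\min\{1,r_{n,S}\}.$$

**Corollary 3.1.** *Suppose that Assumptions D and R hold and $S\to\infty$. In the polynomial case, $\mathcal R_{n,S}\to0$ if and only if $n/S^{3-1/p}\to\infty$. In the other cases, $\mathcal R_{n,S}\to0$ if and only if $\liminf\log n/\log S\ge3$.*

The choice of $\phi$ thus matters greatly for estimation. When $n=S^3$, the risk is of order $S^{-1/2}$ for $\chi^2$ divergence. It is of order $(\log\log S/\log S)^2$ for KL and hybrid divergence.

**Remark 3.1.** The lower bound holds for any fixed $\delta_0>0$ and $M>1$. It also holds when $\theta$ is known. The distributions used to prove it move mass only between nearby cells, so their CDFs are within $O(1/S)$ of $F_*$.

**Remark 3.2.** The theorem does not rule out valid one-sided inference. Maximizing $\overline\kappa_\delta$ over a valid confidence rectangle for $P$, as in CC's projection method, gives coverage for every $S$. The theorem limits how close the endpoint of any confidence set can be to the true bound, uniformly over $\mathcal P_S$.

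### 3.2 A Rate-Optimal Estimator

We estimate the cost of fit separately and then solve CC's program with the remaining budget. For $1\le s<S$, put $w_s=Sq_s(\theta)$ and $y_s=S\pi_s$. Cell $s$ contributes $S^{-1}w_s\phi(y_s/w_s)$ to $\Delta$, and
$$w\phi(y/w)=\omega(w)g(y)+w\psi(y/w)+(\text{an affine function of }y),\tag{3}$$
where the affine term has coefficients that are smooth in $w$. If $p>1$, then $g(y)=y^p$ and $\omega(w)=w^{1-p}/\{p(p-1)\}$. If $p=1$, then $g(y)=y\log y$ and $\omega=1$. The function $\psi$ is zero except for hybrid divergence. In that case it vanishes on $(-\infty,e]$ and has $\psi''(x)=1/e-1/x$ for $x>e$, so $\psi''$ is Lipschitz.

Let $\phi_m(y,w)$ denote (3) with $g$ and $\psi$ replaced by the polynomial approximations of degree at most $m$ specified in Appendix A.2. We take $m$ to be the largest power of two not exceeding $c_1m_*$, for a small constant $c_1$. In the polynomial case no approximation is needed and $m=p$.

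The variables $Z_{si}=S(Y_{s+1,i}-Y_{si})$, $i\le N$, are i.i.d. with mean $y_s$. For a polynomial $f$ of degree at most $N$, form $\mathbb U_sf$ by replacing each $y^j$ with the average of $Z_{si_1}\cdots Z_{si_j}$ over distinct indices. Then $\mathbb U_sf$ is unbiased for $f(y_s)$. Let $\hat\pi_s$ denote the cell masses computed from $\hat P$, and set
$$\hat\Delta(\theta)=\sum_{s\in\{0,S\}}q_s\phi(\hat\pi_s/q_s)+\frac1S\sum_{s=1}^{S-1}\mathbb U_s\phi_m(\cdot,w_s),\qquad\tilde\kappa=\sup_{\theta\in\Theta}\Psi(\theta,\delta-\hat\Delta(\theta);\tilde P).$$
We set $\tilde\kappa=0$ if the supremum is $-\infty$. This estimator attains the upper bound in Theorem 3.1 whenever $r_{n,S}$ is below a fixed positive constant. Otherwise a constant estimator does.

## 4 Plug-in Estimation and Inference

The previous section concerned worst-case risk. We now show that the plug-in method can fail when the parametric model is exactly right.

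CC's estimator $\hat\kappa_\delta$ maximizes $\overline K_\delta(\theta;\hat P)$ over $\{\theta:\Delta(\theta;\hat P)<\delta\}$, where $\Delta=+\infty$ if $\hat P$ is not monotone. Their bootstrap builds on Fang and Santos (2019). Its upper confidence limit is $\hat\kappa_\delta-\hat c_\alpha$, where $\hat c_\alpha$ is the conditional $\alpha$-quantile of
$$\sup_{\theta\in\hat\Theta}\ \inf_{\lambda\in\hat\Lambda(\theta)}\lambda'(\hat P^*-\hat P).\tag{4}$$
Here $\hat\Theta$ is a set of near-maximizers of the sample criterion that includes a maximizer. The set $\hat\Lambda(\theta)$ consists of the optimal dual multipliers on the moment conditions. We allow any bootstrap draw $\hat P^*$ with conditional mean $\hat P$ and conditional covariance at most $N^{-1}$ times the identity. This covers resampling within covariate values and its Gaussian approximation.

**Theorem 4.1.** *In Example 2.1, suppose that the data are generated by $F_*$ and a fixed $\theta_*\in\Theta$, and that $n\asymp S^a$ as $S\to\infty$.*

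*(i) If $1\le a\le3$, then $\hat\kappa_\delta=-\infty$ with probability approaching one.*

*(ii) If $3<a<5$, then for some $c>0$ we have $\hat\kappa_\delta\le\overline\kappa_\delta(P)-cS^3/n$ with probability approaching one. Moreover, for every fixed $\alpha\in(0,1)$,*
$$\Pr\big(\overline\kappa_\delta(P)\le\hat\kappa_\delta-\hat c_\alpha\big)\to0.$$

**Remark 4.1.** In their dynamic application, CC replace the frequencies with probabilities fitted under $F_*$. Theorem 4.1 does not apply to that device, which they justify under correct specification of $F_*$. Like every estimator, it is subject to Theorem 3.1 in our model.

## 5 A Mixed Logit Example

Polynomial sample sizes do not suffice throughout CC's class of models. Let $U=(U_1,U_2)$, let $F_*=N(0,I_2)$, and use KL divergence. With $x_s=(s-1)/(S-1)$ and $G$ the logistic CDF, impose
$$\mathbb E^F[G(x_s+U_1)]=P_s,\qquad s=1,\dots,S.$$
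There is no structural parameter. The counterfactual is $\mathbb E^F[U_2]$, the mean valuation of an attribute that is not yet offered. As before, we observe $N$ independent binary choices at each $x_s$.

**Proposition 5.1.** *For every $S\ge2$ and $\delta>0$, there are two vectors of choice probabilities, each generated by a distribution with $D_\phi(F\|F_*)\le3\delta/4$, with the following property. If*
$$n\le\frac3{32}\left(\frac{\{\pi(S-1)\}^{S-1}}{(S-1)!}\right)^2,$$
*then every estimator of $\overline\kappa_\delta$ has mean absolute error at least $\sqrt{2\delta}/8$ at one of them.*

The upper bound $\overline\kappa_\delta$ lies between $0$ and $\sqrt{2\delta}$ in this example, so the error is a fixed fraction of its range. The threshold for $n$ grows like $(\pi e)^{2S}/S$. It exceeds $9\times10^{13}$ when $S=10$.

## 6 Conclusion

Under Assumptions D and R, estimating a sensitivity bound is as hard as estimating the divergence needed to fit the data. This limits the number of covariate values to $o(n^{2/5})$ for $\chi^2$ neighborhoods and to $n^{1/3+o(1)}$ for KL neighborhoods. Our sharp rates are for a static model without moment normalizations, and they impose no smoothness on the true density. We have not determined the rates for dynamic models or under smoothness restrictions.

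## Appendix A: Proofs of Main Results

We write $c$ and $C$ for positive constants that may change between lines but do not depend on $S$, $N$, $P$, or $\theta$. Note that $w_s(\theta)=S\int_{x_s}^{x_{s+1}}\theta_2f_*(\theta_1+\theta_2x)\,\mathrm dx$. Under Assumption D there is therefore $A\ge1$ with
$$1/A\le w_s\le A\quad(1\le s<S),\qquad q_0,q_S\ge1/A,$$
and the derivatives of $w_s$ up to order two are uniformly bounded.

### A.1 Proofs for Section 2

**Proof of Proposition 2.1.** Assumption D(iv) holds with $V=1$. Choose $a_0\in(0,\delta-\delta_0)$ so that $\delta+a_0$ also satisfies (1). Suppose $D_\phi(F\|F_*)\le\delta+a_0$, and put $\kappa=F(\tilde t(\theta))$ and $\tilde q=1-F_*(\tilde t(\theta))$. Jensen's inequality gives $\tilde q\,\phi((1-\kappa)/\tilde q)\le\delta+a_0$. By (1) and continuity of $\phi$ at zero, $\kappa\le1-c$.

*Step 1: Lower slope.* Let $(\theta,F)$ be feasible at radius $\delta'$, with value $\kappa$. Form $F'$ by moving all of the mass of $F$ above $t_S$ to $(t_S,\tilde t]$, in proportion to $F_*$. That interval has $F_*$-mass at least $c$. Hence $D_\phi(F'\|F_*)\le\delta'+C$, where we may take $C\ge2a_0$. The mixture with weight $(\delta''-\delta')/C$ on $F'$ fits $P$ and is feasible at radius $\delta''$. Its value is $\kappa+(1-\kappa)(\delta''-\delta')/C$. This proves the first inequality in Assumption R.

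*Step 2: Convexity.* Fix the masses $\pi_j$ of the cells of a partition, and let $q_j(z)$ be their $F_*$-masses when the increasing vector of cutoffs is $z$. The least divergence compatible with these masses is
$$\mathcal D(z)=\phi(0)+\sum_{j:\pi_j>0}\pi_j\,\Gamma(\log\pi_j-\log q_j(z)),\qquad\Gamma(v)=e^{-v}\{\phi(e^v)-\phi(0)\}.$$
For $L^p$ divergence, $\Gamma(v)=(e^{(p-1)v}-p)/\{p(p-1)\}$. For KL divergence, $\Gamma(v)=v-1$. For hybrid divergence, $\Gamma(v)$ equals $v-1$ if $v\le1$ and $\sinh(v-1)$ otherwise. In each case $\Gamma$ is convex and increasing. When $f_*$ is log-concave, $\log\{F_*(b)-F_*(a)\}$ is concave on $\{a<b\}$, as are $\log F_*$ and $\log(1-F_*)$ (Pratt, 1981). Hence $\mathcal D$ is convex. This is a discrete form of displacement convexity (McCann, 1997).

*Step 3: Upper slope.* Let $(\theta,F)$ be feasible at radius $\delta''$, with value $\kappa$. Let $(\theta^\circ,F^\circ)$ generate $P$ as in the definition of $\mathcal P_S$. If $\kappa\le F^\circ(\tilde t(\theta^\circ))$, then $\kappa\le\overline\kappa_{\delta'}(P)$. Otherwise choose $u^\circ>\tilde t(\theta^\circ)$ with $F^\circ(u^\circ)=\kappa$. Since $c\le1-\kappa\le M\{1-F_*(u^\circ)\}$, we have $u^\circ\le C$.

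The cutoffs $z=(t_1(\theta),\dots,t_S(\theta),\tilde t(\theta))$ and $z^\circ=(t_1(\theta^\circ),\dots,t_S(\theta^\circ),u^\circ)$ split $F$ and $F^\circ$, respectively, into the same masses. Put
$$\sigma=\frac{\delta''-\delta'}{\delta''-\delta_0},\qquad(z^\sigma,\theta^\sigma)=(1-\sigma)(z,\theta)+\sigma(z^\circ,\theta^\circ).$$
By Step 2, $\mathcal D(z^\sigma)\le\delta'$. The distribution attaining $\mathcal D(z^\sigma)$ fits $P$ at $\theta^\sigma\in\Theta$. Its last cutoff exceeds $\tilde t(\theta^\sigma)$ by an amount in $[0,C\sigma]$. Its density between the last two cutoffs is bounded, because that cell has $F_*$-mass at least $c$. Its counterfactual value is therefore at least $\kappa-C\sigma$. This proves the second inequality. ∎

**Proof of Proposition 2.2.** Let $\phi^\star$ be the convex conjugate of $\phi$. It is continuously differentiable, its derivative $\dot\phi^\star$ is nondecreasing, and $\dot\phi^\star(\phi'(x))=x$ for $x>0$. For our divergences and bounded $k$, CC's Proposition 2.1 states that
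$$\overline K_\delta(\theta;P)=\inf_{\eta>0,\zeta,\lambda}\ \eta\,\mathbb E^{F_*}\Big[\phi^\star\Big(\frac{k-\zeta-\sum_s\lambda_s1\{U\le t_s\}}\eta\Big)\Big]+\eta\delta+\zeta+\lambda'P.$$
Change variables to $\beta_s=\zeta+\sum_{j>s}\lambda_j$, so that $\lambda_s=\beta_{s-1}-\beta_s$. Then
$$\Psi(\theta,b;P)=\inf_{\eta>0}\Big\{\eta b+\sum_{s=0}^SR_s(\pi_s)\Big\},$$
where
$$R_s(z)=H_s(z)+\eta q_s\phi(z/q_s),\qquad H_s(z)=\inf_\beta\Big\{\eta\int_{I_s}\phi^\star\Big(\frac{k-\beta}\eta\Big)\mathrm dF_*+\beta z\Big\}.$$
The function $H_s$ is finite, concave, and upper semicontinuous on $[0,\infty)$, hence continuous. For $z>0$, the first-order condition is $\int_{I_s}\dot\phi^\star((k-\beta)/\eta)\,\mathrm dF_*=z$. By the intermediate value theorem it has a solution
$$\beta=k_s-\eta\phi'(z/q_s)\quad\text{for some }k_s\in[\inf\nolimits_{I_s}k,\ \sup\nolimits_{I_s}k].\tag{5}$$
This $\beta$ is a supergradient of $H_s$ at $z$. So $R_s$ is locally Lipschitz on $(0,\infty)$, and its derivative lies in $[\inf_{I_s}k,\sup_{I_s}k]$ almost everywhere. There are thus numbers $k_s$ in these intervals with
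$$\sum_{s=0}^S\{R_s(\pi_s')-R_s(\pi_s)\}=\sum_{s=0}^Sk_s(\pi_s'-\pi_s)=\sum_{s=1}^S(k_{s-1}-k_s)(P_s'-P_s).$$
The sum $\sum_s|k_{s-1}-k_s|$ is convex in $(k_s)$, so it is largest at endpoints of the intervals. These endpoints are limits of values of $k$ in successive cells, so the sum is at most $V$. Taking the infimum over $\eta$ proves the first claim. The same summation by parts applies to $\overline\kappa_\infty(P)=\sup_\theta\sum_s\pi_s\operatorname{ess\,sup}_{I_s}k$. ∎

### A.2 Proofs for Section 3

Write $L=\log S$ and $v=(\tau^2L)^{1/4}$, and note that $\tau=S/\sqrt N=\varepsilon\sqrt S$. Let $\mu(x)=x$ if $p>1$, and $\mu(x)=x\log(e+1/x)$ if $p=1$. The function $\mu$ is increasing and concave with $\mu(0)=0$. Hence
$$S^{-1/2}\mu(\tau)\le\mu(\varepsilon),\qquad\mu(x)\le\mu(\tau)(1+x/\tau).\tag{6}$$
For $P\in\mathcal P_S$ we have $y_s\in[0,MA]$. Let $\|\cdot\|$ be the supremum norm on this interval. We use three classical facts (Timan, 1963; DeVore and Lorentz, 1993).

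- **(F1)** For each $d\ge1$ there is a polynomial $g_d$ of degree at most $d$ with $\|g_d-g\|\le Cd^{-2p}$.
- **(F2)** A polynomial $f$ of degree at most $d$ satisfies $\|f^{(i)}\|\le(Cd^2)^i\|f\|/i!$ (Markov's inequality).
- **(F3)** Suppose $f^{(b-1)}$ is $C$-Lipschitz on $[0,\ell]$ and $d\ge b$. Then $f$ is within $C'(\ell/d)^b$ of a polynomial of degree at most $d$ on $[0,\ell]$ (Jackson's theorem).

For hybrid divergence we also approximate $\psi$. Put $\bar x=MA^2$. Convolve $\vartheta\mapsto\psi(2\bar x\cos\vartheta)$ with a Jackson kernel of degree at most $m$, which is an even probability density with second moment $O(m^{-2})$. The result has the form $\psi_m(2\bar x\cos\vartheta)$ for a polynomial $\psi_m$ of degree at most $m$. Convolution preserves bounds on derivatives, and the change of variables is smooth for $|x|\le\bar x$. So on $[0,\bar x]$, the first three derivatives of $\psi_m$ are bounded uniformly in $m$, and $|\psi_m-\psi|\le Cm^{-2}$. The estimator uses $g_m$ and $\psi_m$.

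Below, $\partial$ ranges over the identity, $\partial_{\theta_1}$, $\partial_{\theta_2}$, and $\partial_{\theta_1}\partial_{\theta_2}$.

**Lemma A.1.** *Let $X_1,X_2,\dots$ be at most $S$ centered random $C^2$ functions on $\Theta$, each with finitely many realizations. Suppose $X_i$ and $X_j$ are independent when $|i-j|\ge2$. Then*
$$\mathbb E\sup_\theta\Big|\frac1S\sum_jX_j(\theta)\Big|\le CS^{-1/2}\sup_{j,\theta,\partial}\operatorname{sd}(\partial X_j(\theta)).$$

**Proof.** Let $X=S^{-1}\sum_jX_j$. The fundamental theorem of calculus, applied in each nondegenerate coordinate, gives $\sup|X|\le C\sum_\partial\int_\Theta|\partial X|$. Now take expectations and use $\operatorname{Var}(\partial X)\le3S^{-1}\max_j\operatorname{Var}(\partial X_j)$. ∎

**Lemma A.2.** *Let $h(d)=d\log\{1+(\tau^2d)^{1/3}\}$. If $P\in\mathcal P_S$ and $f$ is a polynomial of degree at most $d\le N$, then*
$$\operatorname{Var}(\mathbb U_sf)\le\sum_{j=1}^d\frac{\|f^{(j)}\|^2(e\tau^2)^j}{j!},\qquad\operatorname{sd}(\mathbb U_sf)\le C\tau\|f'\|e^{Ch(d)}.$$

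**Proof.** Expanding the products around $y_s$ gives
$$\mathbb U_sf=\sum_{j=0}^d\frac{f^{(j)}(y_s)}{j!}\binom Nj^{-1}\sum_{|T|=j}\prod_{i\in T}(Z_{si}-y_s).$$
Distinct products are orthogonal, $\operatorname{Var}(Z_{si})\le S^2$, and $\binom Nj\ge N^j/(e^jj!)$. This proves the first bound. Applying (F2) to $f'$ bounds the sum by
$$C\tau^2\|f'\|^2\sum_{i<d}\Big(\frac{z^i}{i!}\Big)^3,\qquad z=Cd(\tau^2d)^{1/3}.$$
Finally, $\sum_{i\le d}z^i/i!\le(1+ez/d)^d\le e^{Ch(d)}$. ∎

**Proof of Theorem 3.1 (upper bound).** As $k$ is bounded, a constant estimator suffices when $r_{n,S}$ is bounded away from zero. We may therefore assume $r_{n,S}<1$, so that $N>S$. Outside the polynomial case we may also assume $c_1m_*\ge1$. Since $m_*\le L(1+1/v)\le2N$, we have $m\le N$ provided $c_1\le1/2$ and $S_0\ge p$.

*Step 1: Reduction to the cost of fit.* Let $a=\sup_\theta|\hat\Delta(\theta)-\Delta(\theta;P)|$. If $a\le a_0$, then Proposition 2.2 gives
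$$\overline\kappa_{\delta-a}(P)-V\|\hat P-P\|_\infty\le\tilde\kappa\le\overline\kappa_{\delta+a}(P)+V\|\hat P-P\|_\infty.$$
If $a>a_0$, then the error is at most $2\sup|k|\le Ca$. By Assumption R and $\mathbb E\|\hat P-P\|_2\le\varepsilon$, the risk is at most $C(\mathbb Ea+\varepsilon)$.

The function $\phi$ has modulus of continuity at most $C\mu$ on $[0,A]$. By Jensen's inequality, cells $0$ and $S$ contribute at most $C\mu(\varepsilon)$ to $\mathbb Ea$. It remains to treat the other cells.

*Step 2: The polynomial case.* There is no bias. Each $\partial\phi_m(\cdot,w_s(\theta))$ has degree at most $p$ and bounded coefficients. By Lemmas A.1 and A.2, the expected error is at most $CS^{-1/2}(\tau+\tau^p)=Cr_{n,S}$.

*Step 3: The other cases.* The bias is at most $Cm^{-2p}$, uniformly in $\theta$. Write $g_m=g_1+\sum_d(g_d-g_{d/2})$, summing over $d=2,4,\dots,m$. By (F1), (F2), and Lemma A.2,
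$$\operatorname{sd}(\mathbb U_sg_m)\le C\tau+C\sum_d\tau d^{2-2p}e^{Ch(d)}.$$
If $\tau d^2\le1$, then $h(d)\le1$. These terms sum to at most $C\mu(\tau)$.

If $\tau d^2>1$, then $\tau d^{2-2p}\le\tau^p=m^{-2p}(\tau m^2)^p$. There are at most $1+\log_4(\tau m^2)$ such terms, if any. Bernoulli's inequality gives $m(\tau^2m)^{1/3}\le e^{h(m)}$, that is, $\tau m^2\le e^{3h(m)/2}$. So these terms sum to at most $Cm^{-2p}e^{Ch(m)}$.

For hybrid divergence, the polynomials $y\mapsto\partial\{w_s\psi_m(y/w_s)\}$ have bounded first derivatives. Their estimators therefore have standard deviation at most $C\tau e^{Ch(m)}\le Cm^{-2}e^{C'h(m)}$. The affine term in (3) contributes at most $C\tau$. Altogether,
$$\operatorname{sd}\big(\partial\,\mathbb U_s\phi_m(\cdot,w_s)\big)\le C\mu(\tau)+Cm^{-2p}e^{C_1h(m)},$$
where $C_1$ does not depend on $c_1$.

The ratio
$$\frac{h(m_*)}L=\frac{\log[1+\{v^4/\log(1+v)\}^{1/3}]}{\log(1+v)}$$
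is continuous in $v$, with limits $1$ at zero and $4/3$ at infinity. Hence $h(m)\le c_1h(m_*)\le Cc_1L$. Choose $c_1$ so that $e^{C_1h(m)}\le\sqrt S$. Lemma A.1 and (6) now give $\mathbb Ea\le C\{\mu(\varepsilon)+m^{-2p}\}\le Cr_{n,S}$. ∎

The lower bound requires moment-matching priors with small second moments. We construct them explicitly.

**Lemma A.3.** *Suppose $p=1$ or $p$ is not an integer. For every integer $m\ge p$ and $\ell\in(0,1]$, there are finitely supported probability measures $\nu_0,\nu_1$ on $[0,\ell]$ whose moments agree up to order $m$ and for which*
$$\int g\,\mathrm d(\nu_1-\nu_0)\ge c(\ell/m^2)^p,\qquad\int\xi^2\,\mathrm d\nu_i\le C\ell^2/m^2,\qquad\max_i\nu_i(\{0\})\ge c.$$
*The constants depend only on $p$.*

**Proof.** Let $T(z)=T_m(1-2z/m^2)$, where $T_m$ is the Chebyshev polynomial, and let $\Omega(z)=z(z-1/8)T(z)$. Let $\sigma$ be the signed measure with mass $1/\Omega'(z)$ at each of the $m+2$ zeros of $\Omega$. It is a multiple of a divided difference, so it annihilates polynomials of degree at most $m$.

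The zeros of $T$ are $z_i=m^2\sin^2(\vartheta_i/2)$ with $\vartheta_i=(2i-1)\pi/(2m)$. They satisfy
$$(i-1/2)^2\le z_i\le m^2,\qquad|T'(z_i)|=\frac2{m\sin\vartheta_i}\ge z_i^{-1/2}.$$
Hence $|\sigma(\{z_i\})|\le2z_i^{-3/2}$. Since $T(0)=1$ and $|T'|\le2$ on $[0,m^2]$, we also have $|\sigma(\{0\})|=8$ and $|\sigma(\{1/8\})|\le32/3$. The total mass of $|\sigma|$ thus lies in $[8,C]$, and $\int z^2\,\mathrm d|\sigma|\le Cm^2$.

Apply the residue theorem to $g/\Omega$ on the plane slit along the negative axis. The small and large circles contribute nothing in the limit, because $1\le p\le m$. As $g(0)=0$, we obtain
$$\Big|\int g\,\mathrm d\sigma\Big|=c_p\int_0^\infty\frac{u^p\,\mathrm du}{u(u+1/8)T(-u)},$$
where $c_p=|\sin\pi p|/\pi$ if $p>1$, and $c_p=1$ if $p=1$. Now
$$0<T(-u)=\cosh\{2m\operatorname{arsinh}(\sqrt u/m)\}\le\cosh(2\sqrt u),$$
so the integral is bounded below uniformly in $m$.

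Normalize the positive and negative parts of $\sigma$, rescale their supports by $\ell/m^2$, and label them so that $\nu_1$ gives $g$ the larger mean. The rescaling multiplies $g$ by $(\ell/m^2)^p$, up to a linear term. This proves all three claims. ∎

**Proof of Theorem 3.1 (lower bound).**

*Step 1: A family of probabilities.* Fix $\theta_*\in\Theta$ and an integer $B\ge\max\{2A^2,A^2/(M-1)\}$. Choose $J=\lfloor c_0S\rfloor$ disjoint blocks of $B+1$ consecutive cells among $I_1,\dots,I_{S-1}$. Within a block, label the cells $0,\dots,B$ and write $w_i^*=w_i(\theta_*)$. For $\ell\le1/(2A^3)$ and $\xi\in[0,\ell]^J$, define $P^\xi$ by setting, in block $j$,
$$y_0=\xi_j,\qquad y_i=w_i^*+(w_0^*-\xi_j)/B\quad(1\le i\le B).$$
All other cells keep their masses under $(\theta_*,F_*)$, and each block keeps its total mass.

At $\theta_*$, the cell likelihood ratios are at most $1+A^2/B\le M$. The cost of fit is at most $c_0(B+1)A\max_{[0,M]}\phi$. So $P^\xi\in\mathcal P_S$ when $c_0$ is small. Moreover, $\|P^\xi-P^{\xi'}\|_\infty\le\ell/S$ and
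$$\Delta(\theta;P^\xi)=\Delta_0(\theta)+\frac1S\sum_{j=1}^Jf_j(\xi_j,\theta),\qquad f_j=\sum_{i=0}^Bw_i\phi(y_i/w_i),$$
where $\Delta_0$ does not depend on $\xi$.

We have $\xi_j/w_0\le1$, and $y_i\in[1/A,2A]$ for $i\ge1$. By (3),
$$f_j(x,\theta)=\omega(w_0)g(x)+e_j(x,\theta),\qquad|\partial f_j(x,\theta)-\partial f_j(0,\theta)|\le C\mu(x).\tag{7}$$
Here the derivative of $e_j$ of order $b-1$ in $x$ is uniformly Lipschitz, where $b=\lfloor2p\rfloor+1>2p$.

*Step 2: Indistinguishability.* Let $\nu_0,\nu_1$ be priors on $[0,\ell]$ whose moments agree up to order $m\ge0$. Suppose one of them has an atom of mass at least $c$ at zero. Let $\mathbb Q_i$ be the law of the data when the $\xi_j$ are i.i.d. from $\nu_i$.

Each $\xi_j$ affects only the $B$ covariate values inside its block. It shifts their choice probabilities linearly, with slope at most $1/S$. These probabilities lie in $[1/A,1-1/A]$. Let $\mathcal L_x$ be the likelihood ratio of the block's data at $\xi_j=x$ relative to $\xi_j=0$. For some $\alpha_i\in(0,C]$,
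$$\mathbb E_0[\mathcal L_x\mathcal L_{x'}]=\prod_{i=1}^B\Big(1+\frac{\alpha_ixx'}{S^2}\Big)^N=\sum_{i\ge0}d_i(xx')^i,\qquad0\le d_i\le\frac{(C_2/\tau^2)^i}{i!},$$
where $C_2\ge1$ is a constant.

Let $\mathcal L_{\nu_i}=\int\mathcal L_x\,\mathrm d\nu_i$. The atom gives $\mathcal L_{\nu_0}+\mathcal L_{\nu_1}\ge c$. So the squared Hellinger distance for one block is at most
$$C\,\mathbb E_0(\mathcal L_{\nu_1}-\mathcal L_{\nu_0})^2=C\sum_{i>m}d_i\Big(\int x^i\,\mathrm d(\nu_1-\nu_0)\Big)^2.$$
Squared Hellinger distance is subadditive over independent blocks and dominates squared total variation. Hence
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)^2\le CS\sum_{i>m}\frac{(C_2\ell^2/\tau^2)^i}{i!}.\tag{8}$$
Below, $c_2$ is a sufficiently small constant. In particular, $c_2\le1/(2A^3)$ and $eC_2c_2^2\le1$.

*Step 3: The first term of the rate.* Take $\ell=c_2\min\{1,\varepsilon\}$ and point masses at $0$ and $\ell$. By (8) with $m=0$, the total variation distance is at most $1/4$. For $0<x\le\ell$,
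$$-\frac{\mathrm d}{\mathrm dx}f_j(x,\theta)\ge\phi'(A^{-2})-\phi'(Ax)\ge c\,\mu(\ell)/\ell.$$
The two costs of fit therefore differ by at least $c\mu(\ell)$ at every $\theta$, always in the same direction. By (2) and Assumption R, the two bounds differ by at least $c\mu(\ell)-V\ell/S$. For $S\ge S_0$, the two-point testing bound gives
$$\mathcal R_{n,S}\ge c\min\{1,\mu(\varepsilon)\}.\tag{9}$$

*Step 4: Priors for the second term.* Let $r'=r_{n,S}-\mu(\varepsilon)$. We construct priors for which
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\tfrac14,\qquad\int x^2\,\mathrm d\nu_i\le C\tau^2,\qquad\ell/S\le\varepsilon,\tag{10}$$
and for which, at every $\theta$, the prior mean of $\Delta(\theta;P^\xi)$ under $\nu_1$ exceeds that under $\nu_0$ by at least $\gamma=c\min\{1,r'\}$.

In the polynomial case, take $\ell=c_2\min\{1,\tau S^{-1/(2p)}\}$. Give the point $i\ell/p$, $0\le i\le p$, mass $2^{1-p}\binom pi$ under $\nu_1$ if $p-i$ is even, and under $\nu_0$ otherwise. The moments agree up to order $p-1$, and (10) follows from (8) and $\ell\le\tau$. The function $f_j$ is a polynomial of degree $p$ in $x$. Its leading coefficient is
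$$\frac{w_0^{1-p}+(-B)^{-p}\sum_{i\ge1}w_i^{1-p}}{p(p-1)}\ge\frac{A^{1-p}-(A/B)^{p-1}}{p(p-1)}>0.$$
The prior means thus differ by at least $c\ell^p$, and $\ell^p\asymp\min\{1,\tau^p/\sqrt S\}=\min\{1,r'\}$.

In the other cases, let $\bar v=\max\{1,v\}$ and use Lemma A.3 with
$$\ell=c_2\min\{1,v^2\},\qquad m=\max\big\{m_0,\lceil2L/\log(1+\bar v)\rceil\big\},$$
where $m_0\ge b$ is a large fixed integer. If $v\le1$, then $\ell^2/\tau^2=c_2^2L$ and $m\ge2L$. If $v>1$, then $\ell=c_2$ and $\tau^2m\ge2v^3\ge1+v$. In both cases,
$$\frac{eC_2\ell^2}{\tau^2m}\le\frac1{1+\bar v}.$$
As $i!\ge(i/e)^i$, the series in (8) is at most $(1+\bar v)^{-m}\le S^{-2}$. We also have $\ell^2/m\le\tau^2$ and $\ell\le\tau\sqrt L$. So (10) holds for $S\ge S_0$. By (7), (F3), and Lemma A.3,
$$\int f_j\,\mathrm d(\nu_1-\nu_0)\ge c(\ell/m^2)^p-C(\ell/m)^b\ge c'(\ell/m^2)^p$$
when $m_0$ is large. Checking $v\le1$ and $v>1$ separately shows that $\ell/m^2\asymp\min\{1,m_*^{-2}\}$. This gives the required difference in means.

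*Step 5: Conclusion.* Let $C_3$ be a large constant. If $\gamma<C_3\mu(\varepsilon)$, then (9) already gives $\mathcal R_{n,S}\ge c\gamma$. Suppose instead that $\gamma\ge C_3\mu(\varepsilon)$.

By (6), (7), and (10), $\operatorname{sd}(\partial f_j(\xi_j,\theta))\le C\mu(\tau)$ under either prior. Lemma A.1 and (6) yield
$$\mathbb E\sup_\theta\big|\Delta(\theta;P^\xi)-\mathbb E\Delta(\theta;P^\xi)\big|\le C\mu(\varepsilon).$$
For $C_3$ large, the supremum is at most $\gamma/4$ with prior probability at least $7/8$. Call such $\xi$ typical. If $\xi$ is typical under $\nu_0$ and $\xi'$ is typical under $\nu_1$, then $\Delta(\cdot\,;P^{\xi'})\ge\Delta(\cdot\,;P^\xi)+\gamma/2$. By (2) and Assumption R,
$$\overline\kappa_\delta(P^\xi)-\overline\kappa_\delta(P^{\xi'})\ge\underline\eta\min\{\gamma/2,a_0\}-V\varepsilon\ge2c_4\gamma$$
for some $c_4>0$, again for $C_3$ large.

Comparing an estimator with the midpoint of this gap gives a test of $\mathbb Q_0$ against $\mathbb Q_1$. By (10), the two error probabilities sum to at least $3/4$. Each is at most
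$$\tfrac18+\sup_{P\in\mathcal P_S}\Pr\nolimits_P\big(|\hat\kappa-\overline\kappa_\delta(P)|\ge c_4\gamma\big).$$
Hence $\mathcal R_{n,S}\ge c_4\gamma/4$. Together with (9), this proves the lower bound. ∎

**Proof of Corollary 3.1.** In the polynomial case, the second term of $r_{n,S}$ vanishes exactly when $n/S^{3-1/p}\to\infty$. In the other cases it vanishes exactly when $m_*\to\infty$. This is equivalent to $\max\{\log\tau,0\}=o(\log S)$, which is the stated condition. Each condition also implies $\varepsilon\to0$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** For part (i), we have $P_{s+1}-P_s\le A/S\le C/\sqrt N$, and the $P_s$ are bounded away from zero and one. Hence $\Pr(\hat P_{s+1}<\hat P_s)\ge c$. This follows from the Berry–Esseen theorem for large $N$, and directly for bounded $N$. These events are independent across odd $s$. So $\hat P$ is not monotone with probability approaching one.

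For part (ii), the condition $3<a<5$ gives $\tau\sqrt L\to0$ and $\sqrt{L/N}=o(\tau^2)$. The statements about the sample below hold with probability approaching one.

*Step 1: Bias.* Let $\rho_s(\theta)=q_s(\theta_*)/q_s(\theta)$ and $\hat\rho_s(\theta)=\hat\pi_s/q_s(\theta)$. The $\rho_s$ lie in a fixed compact subset of $(0,\infty)$. By Cauchy's mean value theorem, for $1\le s<S$ the ratio $\rho_s$ is a value on $[x_s,x_{s+1}]$ of the uniformly Lipschitz function
$$x\mapsto\frac{\theta_{*2}f_*(\theta_{*1}+\theta_{*2}x)}{\theta_2f_*(\theta_1+\theta_2x)}.$$
Therefore
$$\sum_{s=1}^S|\phi'(\rho_{s-1})-\phi'(\rho_s)|\le C.\tag{11}$$
Since $\|\hat P-P\|_\infty=O_p(\sqrt{L/N})$, we have $\sup_{s,\theta}|\hat\rho_s-\rho_s|=O_p(\tau\sqrt L)=o_p(1)$. Taking $\theta=\theta_*$ shows that $\hat P\in\mathcal P_S$.

On compact subsets of $(0,\infty)$, $\phi''$ is bounded above and away from zero. Taylor's theorem, summation by parts, and (11) give, for all $\theta$,
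$$\Delta(\theta;\hat P)-\Delta(\theta;P)\ge-C\|\hat P-P\|_\infty+cS\sum_{s=1}^{S-1}(\hat\pi_s-\pi_s)^2.$$
The summands with odd $s$ are independent, with means at least $c/N$ and variances at most $C/N^2$. So the right side is at least $c\tau^2$. By (2) and Assumption R,
$$\hat\kappa_\delta\le\overline\kappa_\delta(\hat P)\le\overline\kappa_\delta(P)-c\tau^2.$$

*Step 2: The multiplier on the divergence.* For $\kappa\in[\hat P_S,1]$, let $\mathcal E(\theta,\kappa)$ be the least divergence of a distribution that fits $\hat P$ at $\theta$ and has $F(\tilde t(\theta))=\kappa$. It is the cost of fit with one additional cutoff. It is jointly continuous, strictly convex in $\kappa$, and continuously differentiable in $\kappa$ on $(\hat P_S,1)$. Its minimum over $\kappa$ is $\Delta(\theta;\hat P)$ and is attained in the interior.

Let $(\hat\theta,\hat\kappa)$ be any maximizer of $\kappa$ subject to $\mathcal E\le\delta$. The proof of Proposition 2.1 shows that $\hat\kappa<1$, so $\mathcal E(\hat\theta,\hat\kappa)=\delta$. Assumption R at $\hat P$ gives
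$$u\le\overline\eta\,\{\mathcal E(\hat\theta,\hat\kappa+u)-\delta\}$$
for small $u>0$. The derivative of $\mathcal E$ in $\kappa$ at $(\hat\theta,\hat\kappa)$ is thus at least $1/\overline\eta$.

It follows that $\Delta(\hat\theta;\hat P)<\delta$, so these $\hat\theta$ are exactly the maximizers of the sample criterion. It also follows that $\overline K_\delta(\hat\theta;\hat P)$ is differentiable in $\delta$, with derivative $\hat\eta\in(0,\overline\eta]$. Every optimal dual value of $\eta$ is a supergradient with respect to $\delta$, and so equals $\hat\eta$.

*Step 3: The critical value.* Given $\hat\eta$, the optimal $\beta_s$ are unique, because $\hat\pi_s>0$ and $\dot\phi^\star$ is strictly increasing where it is positive. So $\hat\Lambda(\hat\theta)$ is a single vector $\hat\lambda$. By (5),
$$\hat\lambda_s=k_{s-1}-k_s-\hat\eta\{\phi'(\hat\rho_{s-1})-\phi'(\hat\rho_s)\}.$$
By (11) and $\sum_s|k_{s-1}-k_s|\le V$,
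$$\|\hat\lambda\|_2\le C+CS\|\hat P-P\|_2=O_p(1+S\varepsilon).$$
The statistic (4) is at least $\hat\lambda'(\hat P^*-\hat P)$. Chebyshev's inequality therefore gives
$$-\hat c_\alpha\le\frac{\|\hat\lambda\|_2}{\sqrt{\alpha N}}=O_p\big(N^{-1/2}+\tau^2S^{-1/2}\big)=o_p(\tau^2).$$
Combining this with Step 1 completes the proof. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 5.1.** Let $\Delta(P)$ be the least KL divergence of a distribution that fits $P$. By the chain rule for KL divergence, any such $F$ has divergence at least $\Delta(P)+\frac12(\mathbb E^F[U_2])^2$. This value is approached by taking the law of $U_1$ to have nearly minimal divergence and $U_2$ to be an independent normal variable with unit variance. Hence
$$\overline\kappa_\delta(P)=\sqrt{2\{\delta-\Delta(P)\}}\qquad\text{when }\Delta(P)<\delta.$$

Write $\mathbf g=(G(x_s+U_1))_{s\le S}$. CC's dual formula for the minimum divergence (their Section 2.3) is
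$$\Delta(P)=\sup_\lambda\big\{-\log\mathbb E^{F_*}[e^{-\lambda'\mathbf g}]-\lambda'P\big\}.$$
So $\Delta$ is convex and lower semicontinuous.

The set $\{\Delta<\infty\}$ is open. To see this, note that the entries of $\mathbf g$ are analytic functions of $u_1$ with distinct complex poles. No nontrivial linear combination of them is constant on a set of positive Lebesgue measure. Their covariance matrix is therefore nonsingular under any $F\ll F_*$. If $F$ fits $P$ with finite divergence, then the distributions $\{1+\lambda'(\mathbf g-P)\}\,\mathrm dF$ for small $\lambda$ have finite divergence and fit a neighborhood of $P$.

Let $d=S-1$ and $z_s=(-1)^s\binom d{s-1}$. On the strip $|\operatorname{Im}u|\le\pi/2$ we have $|G(u)|\le1$. Cauchy's estimate gives $|G^{(d)}|\le d!\,(2/\pi)^d$ on the real line. Up to sign, $z'\mathbf g$ is a $d$th difference with step $1/d$. So every $P$ that some distribution fits satisfies
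$$|z'P|\le2^dt_0,\qquad t_0=d!/(\pi d)^d.$$

Let $P^0$ be generated by $F_*$. Put $P^t=P^0\pm t\operatorname{sign}(z)$, choosing the sign so that $|z'P^t|\ge2^dt$ for $t\ge0$. Then $\Delta(P^0)=0$, and $\Delta(P^t)=\infty$ for $t>t_0$. By convexity, openness, and lower semicontinuity, $t\mapsto\Delta(P^t)$ is continuous on some interval $[0,t_1)$ with $t_1\le t_0$ and diverges at $t_1$. Choose $t$ with $\Delta(P^t)=3\delta/4$. The bounds at $P^0$ and $P^t$ differ by $\sqrt{2\delta}/2$.

As $P_s^0\in[1/2,3/4]$, the KL divergence between the two laws of the data is at most $16nt_0^2/3\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two risks of any estimator therefore sum to at least $\sqrt{2\delta}/4$. ∎
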